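# A Regularized Tuner for Optimally Robust Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn while they control must work with models that are only approximately correct. We consider an unknown, fully actuated linear system of dimension $d$, subject to adversarial disturbances and to a model misspecification of relative size $h$. Chen, Ghai, Hazan and Megretski gave an efficient controller for $h\le 1/(12\sqrt d)$, and asked whether an efficient controller can have dimension-free, or even optimal, robustness. We show that a tuner built on a normalized and regularized loss tolerates any given $h<1$, using $O(d^3)$ operations per step. No controller tolerates $h=1$, even if the system is known. The $\ell_2$-gain is $(2M/(L(1-h)))^{O(d)}$, where $M$ bounds the system matrices and $L$ bounds the actuator strength from below. We also show that for $d\ge2$, $M\ge16$ and $h\ge1/2$, this gain is optimal among deterministic controllers in all four parameters, up to a universal constant in the exponent.

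## 1 Introduction

Linear models are a common basis for real-time decision making, both in adaptive control [1], [2] and in the online control problems studied in machine learning [3], [4]. Their parameters are estimated from the same trajectory that the controller is trying to regulate. The part of the dynamics that the model leaves out grows with the state, and it can destabilize a learning loop that is stable in the ideal case [5]. Two quantities are therefore of interest: how much misspecification an algorithm tolerates, and how much it amplifies disturbances while it learns.

This paper concerns the formulation of Chen, Ghai, Hazan and Megretski [6], in which the misspecification is at most $h$ times the state in the $\ell_2$ sense. For fully actuated systems they give an efficient controller for $h\le1/(12\sqrt d)$, with $\ell_2$-gain $(Md/L)^{O(d)}$. The methods known to tolerate a constant $h$ in every dimension use exhaustive search, and their gain bounds are doubly exponential in $d$ [6], [7]. The authors of [6] ask whether an efficient algorithm can be optimally robust, and whether it can have constant robustness together with a tighter gain. They also ask whether the misspecification may involve the inputs. To our knowledge, these questions have remained open even in their fully actuated model.

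The factor $\sqrt d$ arises from identification: errors of size $h$ in each of $d$ columns can add up to $h\sqrt d$ in operator norm. Minimax adaptive control offers a different route, with explicit solutions for particular model classes [8]–[10]. It derives robustness from the small gain theorem. For the class considered here the gain is necessarily exponential in $d$ [4], so that argument certifies only an exponentially small $h$. The scalar problem is much better understood [11], [12], and least squares is known to have constant robustness when $d=1$ [6, App. D].

Our main tool comes from the study of a high-order tuner by McDonald, Cui, Gaudio and Annaswamy [13], which builds on [14]. They divide the loss by a normalizing signal that contains its Hessian, and add a regularizer that acts as a $\sigma$-modification [2]. A Lyapunov function of the parameter error then has negative drift outside a compact set, with biased noise and no persistent excitation. We use this design principle, though not their momentum step or their theorems, to avoid identification altogether. Several other ingredients are borrowed. The least-squares identity and the determinant potential are classical [15], [16], decreasing weights have been used in stochastic adaptive control [17], and our rank-one projection follows [18]. The new ingredient is a normalizing signal that gives each prediction error exactly the weight of the next state.

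Our contribution is an efficient controller for every $h<1$, together with lower bounds showing that the optimal gain $\Gamma^\star$ satisfies

$$\log\Gamma^\star\;\asymp\; d\,\log\frac{M}{L(1-h)}\qquad\left(d\ge2,\ M\ge16,\ \tfrac12\le h<1\right).$$

The upper bound raises the robustness of [6] to its limit and removes the factor $d^{O(d)}$ from the gain. In the lower bound, the term $d\log M$ is due to [4], while the terms in $L$ and $h$ are new. The controller has no exploration phase and no restarts, and it also tolerates a dimension-free amount of input misspecification.

Section 2 states the problem and the known bounds. Section 3 presents the algorithm. Section 4 proves its stability and optimality, and Section 5 concludes. The Lyapunov increment is computed in the Appendix.

## 2 Problem Statement and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_Z^2=\operatorname{tr}(XZX^\top)$. For a sequence, $\|x_{i:j}\|^2=\sum_{k=i}^j\|x_k\|^2$. Consider the plant

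$$x_{k+1}=Ax_k+Bu_k+w_k+v_k,\qquad x_0=u_0=w_0=0, \tag{1}$$

with state $x_k\in\mathbb R^d$, input $u_k\in\mathbb R^d$ and an arbitrary disturbance $v_k$. The unknown matrices satisfy

$$\|A\|\le M,\qquad \|B\|\le M,\qquad \sigma_{\min}(B)\ge L,\qquad 0<L\le1\le M. \tag{2}$$

The misspecification $w_k$ may be nonlinear, time-varying and dynamic. It is only required to satisfy

$$\|w_{1:k}\|\le h\,\|x_{1:k}\|\qquad\text{for all }k. \tag{3}$$

With $\Theta^*=[A\ \ B]$, $\phi_k=(x_k,u_k)\in\mathbb R^{2d}$ and $\eta_k=w_k+v_k$, the plant is the regression model

$$x_{k+1}=\Theta^*\phi_k+\eta_k. \tag{4}$$

A controller is a deterministic rule that chooses $u_k$ from $x_1,\dots,x_k$ and the constants $d,M,L,h$. Its *gain* is the smallest $\Gamma$ such that

$$\|x_{1:T}\|\le\Gamma\,\|v_{0:T-1}\|$$

for every $T$ and every trajectory of (1)–(3). Since $x_1=v_0$, we always have $\Gamma\ge1$. Let $\Gamma^\star$ be the infimum of the gain over all controllers, efficient or not.

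If $h\ge1$, the gain is infinite even when $A$ and $B$ are known. Indeed, after a single impulse $v_0$, one can choose $w_k$ with $\|w_k\|=\|x_k\|$ and $w_k^\top(Ax_k+Bu_k)\ge0$, so that $\|x_k\|$ never decreases. For $h<1$, the known bounds are the following two theorems.

**Theorem 2.1** ([6, Thm. 1]). *If $h\le1/(12\sqrt d)$, there is an efficient controller with gain at most $(Md/L)^{O(d)}$.*

We quote this result only for comparison. The second result is essentially that of [4], and we include its short proof in the form needed later.

**Theorem 2.2.** *For every $h\ge0$, every controller has gain $\Gamma\ge M^{d-1}$.*

*Proof.* Take $B=I$ and $w=0$. Let $v_0=q_1$ be a unit vector, and let $v_k=0$ for $k\ge1$. For $k=1,\dots,d-1$, choose a unit vector $q_{k+1}$ orthogonal to $q_1,\dots,q_k$ such that $u_k\in\operatorname{span}(q_1,\dots,q_{k+1})$ and $q_{k+1}^\top u_k\ge0$. Set $Aq_k=Mq_{k+1}$, and finally $Aq_d=0$. Then $\|A\|\le M$. By induction, $x_k\in\operatorname{span}(q_1,\dots,q_k)$ and $q_k^\top x_k\ge M^{k-1}$. ∎

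Here the trajectory is built first and the plant is completed afterwards. This is legitimate because the controller is deterministic and sees only the states. Section 4.2 uses the same device.

## 3 The Regularized Tuner Algorithm

Fix $0\le h<1$ and define

$$\varepsilon=\frac{1-h}{8},\qquad \mu=\frac{\varepsilon}{2dM^2},\qquad R=\frac{2M}{\varepsilon L},\qquad Q=\frac{2MR}{\varepsilon}=\frac{256M^2}{L(1-h)^2}. \tag{5}$$

Following [13], [14], we attach to each sample a normalized and regularized loss,

$$f_{k+1}(\Theta)=\frac{\|x_{k+1}-\Theta\phi_k\|^2}{\mathcal N_k}+\mu a_k\|\Theta\|_F^2,\qquad a_k=\frac{\|x_k\|^2}{\mathcal N_k}. \tag{6}$$

It differs from theirs in two ways. The regularizer is proportional to the normalized state energy $a_k$, which makes the controller scale invariant. Also, their normalizing signal $1+\|\phi_k\|^2$ is replaced by one that accumulates over time, in the metric of the accumulated Hessian.

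The controller applies $u=0$ until the first nonzero state appears. All signals vanish before the disturbance that causes this state, so we shift time and assume $x_1\ne0$.

---

**Algorithm 1: Regularized Tuner**

**Input:** $d,M,L,h$. Set $\Theta_1=0\in\mathbb R^{d\times2d}$, $Z_1=0\in\mathbb R^{2d\times2d}$ and $\mathcal N_1=1$.

**For** $k=1,2,\dots$:

1. **Regularize.** Let $\bar Z_k=Z_k+\mu a_kI$ and $\Theta_k'=\Theta_kZ_k\bar Z_k^{-1}$.

2. **Correct.** Let $\psi_k=(x_k,0)$. If $\|\Theta'_k\psi_k\|\le M\|x_k\|$, let $\bar\Theta_k=\Theta_k'$. Otherwise let
$$\delta_k=\Big(1-\frac{M\|x_k\|}{\|\Theta_k'\psi_k\|}\Big)\Theta_k'\psi_k,\qquad \bar\Theta_k=\Theta_k'-\frac{\delta_k\psi_k^\top\bar Z_k^{-1}}{\psi_k^\top\bar Z_k^{-1}\psi_k}.$$
Write $\bar\Theta_k=[\bar A_k\ \ \bar B_k]$.

3. **Control.** If $x_k=0$, apply $u_k=0$. Otherwise find $\alpha_k\ge0$ and $u_k$ with
$$\alpha_k\bar A_kx_k+\bar B_ku_k=0,\qquad \max\Big\{\alpha_k,\frac{\|u_k\|}{R\|x_k\|}\Big\}=1,$$
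and apply $u_k$.

4. **Update.** Receive $x_{k+1}$ and let $e_k=x_{k+1}-\bar\Theta_k\phi_k$. If $\|x_{k+1}\|\le Q\|x_k\|$, *accept* the sample:
$$\mathcal N_{k+1}=\mathcal N_k+\phi_k^\top\bar Z_k^{-1}\phi_k,\qquad Z_{k+1}=\bar Z_k+\frac{\phi_k\phi_k^\top}{\mathcal N_k},\qquad \Theta_{k+1}=\bar\Theta_k+\frac{e_k\phi_k^\top\bar Z_k^{-1}}{\mathcal N_{k+1}}.$$
Otherwise *reject* it: $\mathcal N_{k+1}=\mathcal N_k$, $Z_{k+1}=\bar Z_k$ and $\Theta_{k+1}=\bar\Theta_k$.

---

The inverses exist because $\bar Z_k\succeq\mu a_1I$. Step 3 amounts to rescaling a null vector of the $d\times(d+1)$ matrix $[\bar A_kx_k\ \ \bar B_k]$, so it is solvable even when $\bar B_k$ is singular. Each iteration takes $O(d^3)$ real arithmetic operations, counting square roots, and stores $O(d^2)$ numbers.

Steps 1 and 4 are proximal steps on the two terms of (6). Step 2 ensures that $\|\bar A_kx_k\|\le M\|x_k\|$. Step 3 either cancels the predicted next state, or applies an input so large that the prediction is negligible compared with the true response. In all cases

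$$\|u_k\|\le R\|x_k\|,\qquad \|\Theta^*\phi_k\|\le2MR\|x_k\|=\varepsilon Q\|x_k\|. \tag{7}$$

## 4 Stability and Optimality

Section 4.1 bounds the gain of Algorithm 1. Section 4.2 shows that no controller does substantially better.

### 4.1 Stability of the Regularized Tuner

**Theorem 4.1.** *For the plant (1)–(3) with any $0\le h<1$, Algorithm 1 has gain*

$$\Gamma\le Q^{9d}=\left(\frac{256M^2}{L(1-h)^2}\right)^{9d}.$$

*Moreover, $\|\Theta_k-\Theta^*\|_F^2\le2Q^2/\mu$ for all $k\ge2$, whatever the disturbance.*

*Proof.* We use the Lyapunov function

$$V_k=\|\Theta_k-\Theta^*\|_{Z_k}^2,\qquad V_1=0.$$

The Appendix shows that at every step

$$V_{k+1}-V_k\le-(1-3\varepsilon)a_{k+1}+\varepsilon a_k+(1+\varepsilon)\frac{\|\eta_k\|^2}{\mathcal N_k}, \tag{8}$$

$$V_{k+1}-V_k\le2Q^2a_k. \tag{9}$$

Let $E_k=\|x_{1:k}\|^2$ and $S_k=\sum_{j=1}^ka_j$. Since $\mathcal N_k$ is nondecreasing,

$$E_k\le\mathcal N_kS_k. \tag{10}$$

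The matrix $\bar Z_k$ equals $\mu S_kI$ plus the sum of $\phi_j\phi_j^\top/\mathcal N_j$ over accepted samples $j<k$. By (7), $\|\phi_j\|^2\le(1+R^2)\|x_j\|^2$, and by (5), $1+(1+R^2)/(2d\mu)\le Q^2$. Hence

$$\bar Z_k\succeq\mu S_kI,\qquad \frac{\operatorname{tr}\bar Z_k}{2d}\le Q^2\mu S_k. \tag{11}$$

Summing (9) gives $V_k\le2Q^2S_{k-1}$. Since $Z_k\succeq\mu S_{k-1}I$, the bound on the parameter error follows.

Now fix $T$ and let $F=\|v_{0:T-1}\|$. If $E_T\le F^2$, there is nothing to prove. Otherwise let $s\le T$ be the first index with $E_s>F^2$. The argument has three steps.

**1. The normalized energy grows little after time $s$.** For $s\le k<T$, condition (3) and the Cauchy–Schwarz inequality give

$$\|\eta_{s:k}\|^2\le\big(h\sqrt{E_k}+F\big)^2\le hE_k+\frac{F^2}{1-h}.$$

Since $E_{s-1}\le F^2$, it follows that

$$\sum_{j=s}^k\big(\|\eta_j\|^2-h\|x_j\|^2\big)\le\frac{2F^2}{1-h}=\frac{F^2}{4\varepsilon}.$$

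This holds for every partial sum, and the weights $1/\mathcal N_j$ are positive and nonincreasing. Summation by parts therefore yields

$$\sum_{j=s}^{T-1}\frac{\|\eta_j\|^2}{\mathcal N_j}\le hS_T+\frac{F^2}{4\varepsilon\mathcal N_s}\le hS_T+\frac{S_s}{4\varepsilon},$$

where the last step uses $F^2<E_s$ and (10). We sum (8) from $s$ to $T-1$, and use $V_T\ge0$ and $V_s\le2Q^2S_s$, to obtain

$$(1-3\varepsilon)(S_T-S_s)\le2Q^2S_s+\varepsilon S_T+(1+\varepsilon)\Big(hS_T+\frac{S_s}{4\varepsilon}\Big).$$

Because $1-4\varepsilon-(1+\varepsilon)h\ge3\varepsilon$ and $1/\varepsilon\le Q$, this gives $3\varepsilon S_T\le3Q^2S_s$. Thus

$$S_T\le Q^3S_s. \tag{12}$$

**2. The normalizing signal is controlled by a determinant.** Whether sample $k$ is accepted or rejected, the matrix determinant lemma gives

$$\frac{\mathcal N_{k+1}}{\mathcal N_k}=\frac{\det Z_{k+1}}{\det\bar Z_k}\le\frac{\det\bar Z_{k+1}}{\det\bar Z_k}.$$

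By the arithmetic–geometric mean inequality, (11) and (12),

$$\frac{\mathcal N_T}{\mathcal N_s}\le\frac{\det\bar Z_T}{\det\bar Z_s}\le\Big(\frac{Q^2S_T}{S_s}\Big)^{2d}\le Q^{10d}. \tag{13}$$

**3. The product $\mathcal N_sS_s$ is controlled by $F$.** By (11), $S_k\,\phi_k^\top\bar Z_k^{-1}\phi_k\le(1+R^2)\|x_k\|^2/\mu$. Therefore

$$\mathcal N_{k+1}S_{k+1}=\mathcal N_{k+1}S_k+\|x_{k+1}\|^2\le\mathcal N_kS_k+\frac{1+R^2}{\mu}\|x_k\|^2+\|x_{k+1}\|^2.$$

Starting from $\mathcal N_1S_1=\|x_1\|^2$, we get $\mathcal N_sS_s\le2dQ^2E_s$. By (3), (7) and $E_{s-1}\le F^2$, we also have $\|x_s\|\le(\varepsilon Q+2)F$, so $E_s\le Q^2F^2$.

Combining the three steps with (10),

$$E_T\le\mathcal N_TS_T\le Q^{10d+3}\,\mathcal N_sS_s\le2d\,Q^{10d+7}F^2\le Q^{18d}F^2.\qquad∎$$

The proof never shows that $\Theta_k$ approaches $\Theta^*$. The threshold $h=1$ comes from (8), where the next state and the noise have almost equal coefficients. The regularizer supplies the lower bound in (11), which limits the effect of misleading data received before time $s$. The controller therefore needs no estimate of $F$.

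The bound $\|u_k\|\le R\|x_k\|$ also lets the misspecification depend on the input.

**Theorem 4.2.** *Suppose that (3) is replaced by*

$$\|w_{1:k}\|^2\le h^2\|x_{1:k}\|^2+h_u^2\|u_{1:k}\|^2\qquad\text{for all }k.$$

*If $h<1$ and $h_u\le(1-h)^{3/2}L/(64M)$, then Algorithm 1, run with $h'=(1+h)/2$, has gain at most $(4Q)^{9d}$. If $h_u\ge L/M$, no controller has finite gain.*

*Proof.* For $h'$, the constants in (5) are $R'=32M/(L(1-h))$ and $Q'=4Q$. Then

$$h^2+h_u^2R'^2\le h^2+\frac{1-h}{4}\le h'^2,$$

so (3) holds with $h'$ and Theorem 4.1 applies.

For the converse, take $A=MI$, $B=LI$ and a single impulse $v_0$. Let $w_k$ have norm $(L/M)\|u_k\|$ and point along $Mx_k+Lu_k$, or in any direction if that vector is zero. Since $M\ge1$,

$$\|x_{k+1}\|\ge\|x_k+(L/M)u_k\|+(L/M)\|u_k\|\ge\|x_k\|.\qquad∎$$

### 4.2 Optimality of the Gain

Throughout this section, $d\ge2$, $m=\lfloor d/2\rfloor$, and $\Gamma$ is the gain of an arbitrary controller. If $d$ is odd, the last coordinate is decoupled, with entry $0$ in $A$, entry $1$ in $B$, and no noise. The only nonzero disturbance is $v_0$.

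We first consider weak actuators. In the plant below, they cannot be used safely until their coupling to the strong ones is known accurately, and the state grows while that coupling is being learned.

**Theorem 4.3.** *If $M\ge16$ and $h\ge1/2$, then $8\,\Gamma^7\ge(4L)^{-m}$.*

*Proof.* The claim is trivial if $L>1/4$, so assume $\lambda=2L\le1/2$. Split $x=(\xi,z)$ and $u=(u',u'')$ into blocks in $\mathbb R^m$, and consider the plant

$$\xi_{k+1}=16\xi_k+\lambda u_k''+w_k',\qquad z_{k+1}=u_k'+Gu_k''+w_k'',\qquad\|G\|\le1.$$

Here $\|A\|=16$ and $\|B\|\le2$. Also $\|u''\|\le\|Bu\|/\lambda$ and $\|u'\|\le3\|Bu\|/(2\lambda)$, so $\sigma_{\min}(B)\ge\lambda/2=L$.

**1. Construction.** Let $v_0$ be a unit vector, $G_1=0$, $P_1=I/2$ and $\rho=2^{-1/m}$. After the controller chooses $u_k$, define

$$\tau_k=\frac{\|x_k\|}{4},\qquad y_k=u_k''^\top P_ku_k'',\qquad b_k=\frac{P_ku_k''}{\sqrt{y_k+\tau_k^2}},\qquad P_{k+1}=\rho\,(P_k-b_kb_k^\top).$$

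Then $P_{k+1}\succ0$, and

$$\frac{\det P_k}{\det P_{k+1}}=\frac{2(y_k+\tau_k^2)}{\tau_k^2},\qquad u_k''^\top P_{k+1}u_k''\le\tau_k^2. \tag{14}$$

Obtain $G_{k+1}$ from $G_k$ by adding $\pm b_k^\top$ to the row whose index is $k$ modulo $m$. Let $g_{k+1}$ be a unit eigenvector for the largest eigenvalue of $P_{k+1}$. Report the next state

$$z_{k+1}=u_k'+G_{k+1}u_k'',\qquad \xi_{k+1}=16\xi_k+\lambda u_k''\pm\tau_kg_{k+1}.$$

Choose each sign so that the signed term has nonnegative inner product with the rest of its expression. This gives

$$\|z_{k+1}\|\ge b_k^\top u_k'',\qquad |g_{k+1}^\top\xi_{k+1}|\ge\tau_k,\qquad\|\xi_{k+1}\|\ge\|16\xi_k+\lambda u_k''\|. \tag{15}$$

In particular, all $\tau_k$ are positive. Stop at the first $T$ with $\|P_T\|<2\lambda^2$, which exists because $\rho<1$, and set $G=G_T$.

**2. Admissibility.** Unrolling the recursion gives $P_k\succeq\sum_{j=k}^{T-1}\rho^{k-j}b_jb_j^\top$. Each row is modified once every $m$ steps, so the numbers $\rho^{j-k}$ belonging to one row sum to at most $1/(1-\rho^m)=2$. Applying the Cauchy–Schwarz inequality row by row,

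$$\|(G-G_k)q\|^2\le2\,q^\top P_kq\qquad\text{for all }q\in\mathbb R^m\text{ and }k\le T.$$

Taking $k=1$ shows that $\|G\|\le1$. The reported states solve the plant equations with $w_k'=\pm\tau_kg_{k+1}$ and $w_k''=(G_{k+1}-G)u_k''$. By (14), $\|w_k\|^2\le3\tau_k^2\le\|x_k\|^2/4$, so (3) holds.

**3. Growth.** From (15),

$$\|x_{k+1}\|^2\ge\tau_k^2+\frac{y_k^2}{y_k+\tau_k^2}\ge\frac{y_k+\tau_k^2}{2}. \tag{16}$$

With (14), this gives $\det P_k/\det P_{k+1}\le64\|x_{k+1}\|^2/\|x_k\|^2$. Since $\|x_1\|=1$ and $\|x_T\|\le\Gamma$,

$$(4L)^{-2m}\le\frac{\det P_1}{\det P_T}\le64^{T-1}\,\Gamma^2. \tag{17}$$

It remains to bound $T$. Let $1\le k\le T-2$ and $t=\lambda|g_{k+1}^\top u_{k+1}''|$. As $\|P_{k+1}\|\ge2\lambda^2$, we have $y_{k+1}\ge2t^2$, and (16) gives $\|x_{k+2}\|\ge t$. On the other hand, (15) gives $\|x_{k+2}\|\ge16\tau_k-t$. Adding the two bounds yields $\|x_{k+2}\|\ge2\|x_k\|$.

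Hence $\Gamma\ge2^{\lfloor(T-1)/2\rfloor}$, so $2^{T-1}\le2\Gamma^2$. Substituting in (17), $(4L)^{-2m}\le64\,\Gamma^{14}$. ∎

The next bound concerns $h$ near $1$. It holds even when $B=I$ is known.

**Theorem 4.4.** *Let $h<1$ and $n=\lfloor\log_{16}(1/(1-h^2))\rfloor$. Then $4\,\Gamma^2\ge(33/32)^{m(n-3)}$.*

*Proof.* The claim is trivial if $n\le3$, so assume $n\ge4$. We take $B=I$ and a block diagonal $A$, with one $2\times2$ block for each of $m$ coordinate planes.

**1. Construction.** For $\ell=4,\dots,n$ in turn, run one *stage* in each of the $m$ planes, with parameter $\zeta=4^{-\ell}$. Note that $1-h^2\le\zeta^2$. Each stage has an amplitude $\sigma$. It equals $1$ in the first stage, and $\sigma^2$ is multiplied by $33/32$ after every stage.

Each stage contributes an increment to the block of its plane, and $A$ is the sum of all increments. Let $\hat A$ denote the sum over the stages already completed. The reported states are

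$$x_{k+1}=p_k+g_{k+1},\qquad p_k=\hat Ax_k+u_k,\qquad p_k^\top g_{k+1}\ge0,$$

with $g_{k+1}$ specified below. To start, take a unit vector $g_1$ in the first plane, and let $p_0=g_1$ and $x_1=v_0=2g_1$.

A stage begins with a matrix $C=0$ and a vector $g_k$ of norm $\sigma$ in its plane. It consists of two kinds of step.

- *Inner steps.* While $\|C\|_F<1/(8\zeta)$, choose $g_{k+1}$ of norm $\sigma$ in the same plane, with $p_k^\top g_{k+1}\ge0$ and $g_{k+1}^\top Cg_k\ge0$. This is possible because two closed half-planes through the origin share a ray. Then add $g_{k+1}g_k^\top/\sigma^2$ to $C$.
- *One closing step.* Choose $g_{k+1}$ in the next plane, taken cyclically, with $\|g_{k+1}\|^2=33\sigma^2/32$ and $p_k^\top g_{k+1}\ge0$. The stage is then complete, and its increment is $\frac34\zeta\,C/\|C\|_F$.

Each inner step raises $\|C\|_F^2$ by at least $1$. Since $(8\zeta)^{-2}$ is an integer, there are at most $(8\zeta)^{-2}$ inner steps. After all $m(n-3)$ stages, the state has squared norm at least $(33/32)^{m(n-3)}$, while $\|v_0\|=2$. It remains to verify (2) and (3).

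**2. The balance of one step.** Fix a stage and let $\Delta=A-\hat A$. The remaining increments in each block decrease geometrically with ratio $1/4$. Every block of $\Delta$ therefore has Frobenius norm at most $\zeta$. In particular $\|A\|\le4^{-4}$, so (2) holds. The increments that come later in the current block total at most $\zeta/4$ in Frobenius norm. Thus the final $C$ of this stage satisfies

$$\operatorname{tr}(\Delta^\top C)\ge\tfrac12\zeta\|C\|_F\ge\tfrac1{16}. \tag{18}$$

The reported states solve (1) with $w_k=g_{k+1}-\Delta x_k$. Define $c_k=h^2\|x_k\|^2-\|w_k\|^2$. Condition (3) says that all partial sums of the $c_k$ are nonnegative.

Rescale the stage so that $\sigma=1$, and let $\kappa=\|g_{k+1}\|$ and $t=\|p_{k-1}\|$. Then $\|x_k\|^2\ge1+t^2$ and

$$\|w_k\|^2\le\kappa^2-2g_{k+1}^\top\Delta g_k+2\kappa\zeta t+\zeta^2\|x_k\|^2.$$

Using $h^2-\zeta^2\ge1-2\zeta^2\ge\frac12$ and $\frac12t^2-2\kappa\zeta t\ge-2\kappa^2\zeta^2$, we obtain

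$$c_k\ge1-\kappa^2+2g_{k+1}^\top\Delta g_k-2(1+\kappa^2)\zeta^2. \tag{19}$$

**3. The balance of one stage.** Inner steps have $\kappa=1$. By (19), the sum of $c_k$ over any initial run of inner steps is at least $2\operatorname{tr}(\Delta^\top C)-1/16$, where $C$ is the current matrix.

Before the last inner step, $\|C\|_F<1/(8\zeta)$, so this sum is at least $-5/16$. After the last inner step, it is at least $1/16$ by (18). For the closing step, (19) and $\zeta\le1/256$ give $c_k\ge-1/32-4\zeta\ge-3/64$.

In the original units, the partial sums within a stage are therefore at least $-5\sigma^2/16$, and the total is at least $\sigma^2/64$. Suppose that a stage begins with a reserve of at least $\sigma^2/2$. Then the running sum stays nonnegative, and it ends at no less than $(33/32)\sigma^2/2$, which is the reserve needed by the next stage.

For the first stage, $\|x_1\|^2=4$ exceeds $1+\|p_0\|^2$ by $2$. Hence $c_1$ exceeds the bound (19) by at least $1$, which supplies the initial reserve. By induction, (3) holds. ∎

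These results determine the optimal gain up to a constant in the exponent.

**Theorem 4.5.** *There is a universal constant $c>0$ such that, for all $d\ge2$, $M\ge16$, $0<L\le1$ and $1/2\le h<1$,*

$$\left(\frac{M}{L(1-h)}\right)^{cd}\le\Gamma^\star\le\left(\frac{M}{L(1-h)}\right)^{36d}.$$

*Algorithm 1 satisfies the upper bound.*

*Proof.* Since $M\ge16$, we have $Q\le(M/(L(1-h)))^4$, and Theorem 4.1 gives the upper bound.

For the lower bound, note that $d-1\ge m$ and $1-h^2\le2(1-h)$. Theorems 2.2, 4.3 and 4.4 then give universal constants $C_1,C_2>0$ such that every controller satisfies

$$\log\Gamma\ge m\log M,\qquad C_1\log\Gamma\ge m\log\frac1L-C_2m,\qquad C_1\log\Gamma\ge m\log\frac1{1-h}-C_2m.$$

The first inequality implies $m\le\log\Gamma$. Adding all three,

$$(1+2C_1+2C_2)\log\Gamma\ge m\log\frac{M}{L(1-h)},$$

and $m\ge d/3$ completes the proof. ∎

## 5 Conclusions

We have shown that a fully actuated linear system with unknown matrices can be controlled efficiently at every misspecification level $h<1$, which is the same range as for a known system. The cost of learning appears only in the gain. Its logarithm is of order $d\log(M/(L(1-h)))$ throughout the range of Theorem 4.5. This settles the questions of [6] on constant and optimal robustness for their model, and Theorem 4.2 answers their question on input misspecification. A normalized and regularized loss makes this possible by bounding the state without identifying the plant.

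Underactuated and partially observed systems, which [6] also raises, are not treated here. Our lower bounds apply to deterministic controllers, and we have not optimized the constants in the exponents. Algorithm 1 uses a known bound $h<1$, and we do not know whether one controller can have finite gain for all $h<1$ simultaneously.

## 6 Appendix

*Proof of (8) and (9).* We follow the four steps of Algorithm 1.

**Step 1.** The function $\Theta\mapsto\|\Theta-\Theta_k\|_{Z_k}^2+\mu a_k\|\Theta\|_F^2$ equals $\|\Theta-\Theta_k'\|_{\bar Z_k}^2$ plus its minimum value, which is nonnegative. Evaluating at $\Theta^*$ and using $\mu\|\Theta^*\|_F^2\le2dM^2\mu=\varepsilon$,

$$\|\Theta_k'-\Theta^*\|_{\bar Z_k}^2\le V_k+\varepsilon a_k.$$

**Step 2.** If a correction is made, expanding the square gives

$$\|\bar\Theta_k-\Theta^*\|_{\bar Z_k}^2-\|\Theta_k'-\Theta^*\|_{\bar Z_k}^2=\frac{\|\delta_k\|^2-2\delta_k^\top(\Theta_k'\psi_k-Ax_k)}{\psi_k^\top\bar Z_k^{-1}\psi_k}.$$

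The right side is nonpositive, because

$$\delta_k^\top(\Theta_k'\psi_k-Ax_k)\ge\|\delta_k\|\big(\|\Theta_k'\psi_k\|-M\|x_k\|\big)=\|\delta_k\|^2.$$

After a correction, $\bar A_kx_k=\Theta_k'\psi_k-\delta_k$ has norm $M\|x_k\|$. With or without a correction, we therefore have

$$\|\bar\Theta_k-\Theta^*\|_{\bar Z_k}^2\le V_k+\varepsilon a_k,\qquad\|\bar A_kx_k\|\le M\|x_k\|. \tag{20}$$

**Step 3.** If $x_k=0$ or $\alpha_k=1$, then $\bar\Theta_k\phi_k=0$. Otherwise $\|u_k\|=R\|x_k\|$, and

$$\|\bar\Theta_k\phi_k\|=(1-\alpha_k)\|\bar A_kx_k\|\le M\|x_k\|,\qquad\|\Theta^*\phi_k\|\ge(LR-M)\|x_k\|\ge\frac{M\|x_k\|}{\varepsilon}.$$

In every case, $\|\bar\Theta_k\phi_k\|\le\varepsilon\|\Theta^*\phi_k\|\le\varepsilon(\|x_{k+1}\|+\|\eta_k\|)$. Consequently

$$\|e_k\|^2\ge\|x_{k+1}\|^2-2\|x_{k+1}\|\,\|\bar\Theta_k\phi_k\|\ge(1-3\varepsilon)\|x_{k+1}\|^2-\varepsilon\|\eta_k\|^2. \tag{21}$$

**Step 4.** There are two cases.

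1. *The sample is accepted.* Completing the square shows that, for every $\Theta$,
$$\|\Theta-\bar\Theta_k\|_{\bar Z_k}^2+\frac{\|x_{k+1}-\Theta\phi_k\|^2}{\mathcal N_k}=\|\Theta-\Theta_{k+1}\|_{Z_{k+1}}^2+\frac{\|e_k\|^2}{\mathcal N_{k+1}}.$$
Setting $\Theta=\Theta^*$ and using (4) and (20),
$$V_{k+1}-V_k\le\varepsilon a_k+\frac{\|\eta_k\|^2}{\mathcal N_k}-\frac{\|e_k\|^2}{\mathcal N_{k+1}}.$$
Together with (21) and $\mathcal N_{k+1}\ge\mathcal N_k$, this gives (8). Acceptance and (7) imply $\|\eta_k\|\le(1+\varepsilon)Q\|x_k\|$. Since $\varepsilon+(1+\varepsilon)^2Q^2\le2Q^2$, the same inequality gives (9).

2. *The sample is rejected.* Then $V_{k+1}-V_k\le\varepsilon a_k$ by (20), which gives (9). Rejection and (7) imply $\|\Theta^*\phi_k\|\le\varepsilon\|x_{k+1}\|$, so $\|\eta_k\|^2\ge(1-2\varepsilon)\|x_{k+1}\|^2$. As $\mathcal N_{k+1}=\mathcal N_k$, the right side of (8) is at least $\varepsilon a_k$, and (8) follows. ∎
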